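# Projection to Shift Orthogonal Functions with Prescribed Support: A Quasi-Polynomial Approximation Algorithm and a Nearly Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a periodic domain, the nearest shift orthogonal function can be found with a few FFTs. This paper studies the cost of that projection when the result must lie in a prescribed window. The setting is one dimensional, with $L$ cells and a fixed number $N\ge2$ of real or complex coefficients per cell. If an error $\varepsilon$ is allowed in the constraints and in the squared distance, the projection can be computed in time $\exp(O(\log L\,\log^2(L/\varepsilon)))$. Under the Exponential Time Hypothesis (ETH), time $\exp(o(\log^3L/(\log\log L)^4))$ is impossible for $\varepsilon=L^{-c}$, where $c$ is a sufficiently large constant. At this accuracy the complexity is therefore $\exp((\log L)^{3+o(1)})$, assuming ETH. At exponentially small $\varepsilon$ the problem is NP-hard, already for $N=2$.

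## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and fix a *depth* $N\ge2$. Let $\xi^1,\dots,\xi^N$ be functions on the line whose integer shifts are orthonormal. A function
$$\sum_{j=0}^{L-1}\sum_{i=1}^N f_j^i\,\xi^i(x-j)$$
is described by a vector $f=(f_0,\dots,f_{L-1})$ with $f_j\in\mathbb F^N$. Put $f_j=0$ for all other $j$. The function has norm one and is orthogonal to its nonzero integer shifts exactly when
$$\sum_j\langle f_j,f_{j+s}\rangle=\delta_{s0},\qquad s=0,\dots,L-1.\tag{1}$$
Denote the set of solutions by $\mathcal{SSO}_L$, and let $d(g)$ be the Euclidean distance from $g\in\mathbb F^{NL}$ to this set. Equivalently, (1) says that $F(z)=\sum_jf_jz^j$ satisfies $|F|=1$ on the unit circle. For $N=2$ it is the orthogonality condition for a wavelet filter of length $2L$.

Multiplying $g$ by a positive number does not change its nearest points, so assume $\|g\|\le1$. Call $f\in\mathbb F^{NL}$ *$\varepsilon$-feasible* if each equation in (1) holds to within $\varepsilon$. Call it an *$\varepsilon$-projection* of $g$ if, in addition,
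$$\|g-f\|^2\le d(g)^2+\varepsilon .$$

Barekat, Lai, Yin, Osher, Caflisch and Ozoliņš [1] treat the version of (1) in which indices are taken modulo $L$. They compute the exact projection in $O(L\log L)$ operations. The problem above is their problem with period $2L$ and one added requirement: the coefficients must vanish on half of the cells.

This paper determines the price of that requirement. For $\varepsilon=L^{-c}$, an $\varepsilon$-projection can be found in time
$$\exp\big(O(\log^3L)\big).$$
If ETH holds and $c$ is large enough, no deterministic algorithm finds one in time
$$\exp\big(o(\log^3L/(\log\log L)^4)\big).$$
The only consequence of ETH [9] used is that 3SAT with $n$ variables cannot be decided in time $2^{o(n)}$. Under this hypothesis, the algorithm of [1] has no extension to prescribed supports with running time polynomial in $L$ and $1/\varepsilon$.

In signal processing, this is the single-column case of the *FIR paraunitary approximation problem*. Tkacenko and Vaidyanathan [2] give an iterative method for it whose error does not increase. Weiss, Schlecht and Moonen study the problem without a length restriction in [3], and shorten the result by iterative truncation in [4]. Exhaustive search on a grid takes time $\exp(O(L\log(L/\varepsilon)))$. I know of no earlier subexponential worst-case guarantee, and no earlier hardness result at fixed depth.

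The algorithm combines two known ideas: the low-rank expansions of Greengard and Rokhlin [5], and the trimmed dynamic programs that go back to Ibarra and Kim [6]. Related quasi-polynomial upper bounds for long-range quantum chains appear in [7]. The lower bound sends information along many length scales at once. A similar geometry underlies Kisfaludi-Bak's quasi-polynomial bounds in the hyperbolic plane [8].

Section 2 gives the algorithm. Section 3 finds spin systems inside $\mathcal{SSO}_L$ and deduces NP-hardness. Section 4 proves the ETH lower bound, and section 5 lists what remains open. Appendices A and B contain two reductions used in section 4. Throughout, constants may depend on $N$.

## 2 Quasi-Polynomial Algorithm for Projection with Prescribed Support

**Theorem 2.1.** *Let $L\ge2$, $0<\varepsilon\le1$ and $\|g\|\le1$. From the entries of $g$ to $O(\log(L/\varepsilon))$ binary places, an $\varepsilon$-projection of $g$ can be computed deterministically in time $\exp(O(\log L\,\log^2(L/\varepsilon)))$.*

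Put $T=2L$ and $\zeta=e^{2\pi i/T}$. For $x:\mathbb Z_T\to\mathbb C^N$, let $\|x\|^2=T^{-1}\sum_t|x_t|^2$. The map $f\mapsto\hat f=(F(\zeta^t))_t$ is an isometry on $\mathbb C^{NL}$. The orthogonal projection $P$ onto its range has off-diagonal entries
$$P_{st}=\frac1T\sum_{j=0}^{L-1}\zeta^{(s-t)j}=\frac{(1-(-1)^{s-t})\,\zeta^t}{T(\zeta^t-\zeta^s)}.\tag{2}$$
Call $x$ *admissible* if $|x_t|=1$ for all $t$ and, when $\mathbb F=\mathbb R$, also $x_{-t}=\overline{x_t}$. Set
$$H(x)=\Lambda\|x-Px\|^2+\|x-\hat g\|^2,\qquad\Lambda=20/\varepsilon^2.$$

**Lemma 2.2.** *Suppose an admissible $x$ minimizes $H$ over admissible vectors to within $\varepsilon$. Then the vector $f$ with $\hat f=Px$ is an $\varepsilon$-projection of $g$.*

**Proof:** The vector $f$ is real when $\mathbb F=\mathbb R$. The samples of an exact projection are admissible, so $H(x)\le d(g)^2+\varepsilon\le5$. Hence
$$\|g-f\|^2=\|P(\hat g-x)\|^2\le d(g)^2+\varepsilon,\qquad\|x-Px\|\le\varepsilon/2.$$
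Since $T\ge2L-1$, the left sides of (1) are discrete Fourier coefficients of $|(Px)_t|^2$. Their errors are therefore at most
$$T^{-1}\sum_t\big||(Px)_t|^2-|x_t|^2\big|\le2\|x-Px\|\le\varepsilon.\qquad\blacksquare$$

For $0\le k\le L$, let $A_k=\{-k,\dots,k\}\subset\mathbb Z_T$. A *prefix* at step $k$ is an admissible vector with its entries outside $A_k$ replaced by zero. The *influence* of a prefix $x'$ is the restriction of $Px'$ to the complement of $A_k$. If $x''$ is supported in that complement, then
$$H(x'+x'')=H(x')+H(x'')-\|g\|^2-2\Lambda\operatorname{Re}\langle Px',x''\rangle.\tag{3}$$
Thus a prefix affects later choices only through its influence.

The pair $(x_k,x_{-k})$ ranges over a sphere or a product of two spheres. Choose a net $\mathcal N_k$ in this set, of mesh $\varepsilon/(12\Lambda)$ and size $(2/\varepsilon)^{O(1)}$. Put $\tau=\varepsilon/(8\Lambda(L+1))$.

> **Algorithm 1: $\varepsilon$-projection to $\mathcal{SSO}_L$**
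>
> 1. Start with a list containing only the zero vector.
> 2. For $k=0,\dots,L$:
>    - Extend every vector in the list by every element of $\mathcal N_k$.
>    - Scan the resulting prefixes in increasing order of $H$. Keep a prefix only if its influence is more than $\tau$ from those of all prefixes already kept at this step.
> 3. Take $x$ in the final list with least $H$, and return $f$ with $\hat f=Px$.

### 2.1 Correctness and Computational Complexity

**Lemma 2.3.** *At each step, all influences lie within $\tau/8$ of a subspace of dimension $O(\log L\,\log(L/\varepsilon))$.*

**Proof:** Split the complement of $A_k$ into two halves. In each half, group together the indices $s$ whose cyclic distance from $A_k$ lies in $[(9/8)^m,(9/8)^{m+1})$. There are $O(\log L)$ groups.

Fix a point $z_0=\zeta^{s_0}$ from one group. For $s$ in this group and $t\in A_k$, we have $|\zeta^s-z_0|\le\frac12|\zeta^t-z_0|$. Truncate
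$$\frac1{\zeta^t-\zeta^s}=\sum_{m\ge0}\frac{(\zeta^s-z_0)^m}{(\zeta^t-z_0)^{m+1}}$$
after $p$ terms. By (2), this approximates the corresponding block of $P$ by a matrix of rank at most $2p$, with entrywise error at most $2^{-p}$. The total error in operator norm is at most $T2^{-p}$. Prefixes have norm at most one, so $p=\lceil\log_2(8T/\tau)\rceil$ suffices. $\blacksquare$

**Proof of theorem 2.1:** The function $H$ is $3\Lambda$-Lipschitz on the unit ball, so passing to the nets costs at most $\varepsilon/4$. Every discarded prefix has a kept prefix with no larger $H$ and with influence within $\tau$. By (3), substituting the kept prefix raises the value of any completion by at most $2\Lambda\tau$. The total loss from discarding is at most $\varepsilon/4$.

Compute with $O(\log(L/\varepsilon))$ bits, enough to keep the overall loss below $\varepsilon$ and the kept influences $\tau/2$ apart. Lemma 2.2 then gives correctness.

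The projections of the kept influences to the subspace of lemma 2.3 lie in its unit ball and are $\tau/4$ apart. By comparing volumes, each list has at most $(1/\tau)^{O(\log L\log(L/\varepsilon))}$ elements. The running time is polynomial in this number. $\blacksquare$

## 3 Spin Systems Inside the Set of Shift Orthogonal Functions

This section proves two lemmas on which both lower bounds rest. Their first consequence is the following.

**Theorem 3.1.** *For each fixed $N\ge2$ and either field, computing an $\varepsilon$-projection is NP-hard when $g$ and $\varepsilon$ are rational and given in binary.*

In this section $B\ge2$ bounds the data, and $O^*(a)$ denotes a quantity of modulus at most $(BL)^Ca$ for a constant $C$. Real data need only be known to $O(\log(BL))$ binary places. For a polynomial of degree less than $L$, the coefficients and the sup norms of the first two derivatives on the circle are $O^*$ of its maximum over the $L$-th roots of unity. So is its own sup norm.

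Let $L\ge10$ and $\omega=e^{2\pi i/L}$. Let $X\subset\mathbb Z_L$ have mutual cyclic distances at least $10$. Let $q_x\in[0,B]$, with $q_x=0$ for $x\notin X$. If $\mathbb F=\mathbb R$, assume $X=-X$ and $q_{-x}=q_x$. Define
$$\mathcal S=\{\psi\in\mathbb F^{N-1}[z]:\ \deg\psi<L,\ |\psi(\omega^x)|=q_x\text{ for all }x\},$$
$$E(\psi)=\sum_yw_y\,|\psi(e^{it_y})-a_y|^2 .$$
Here the $w_y$ are real numbers of either sign, $\sum|w_y|\le B$, and $a_y\in\mathbb C^{N-1}$ with $|a_y|\le B$.

**Lemma 3.2.** *There are a vector $g$ with $\|g\|\le1$ and $O(\log(BL))$-bit entries, and a number $\varepsilon=(BL)^{-O(1)}$, such that any $\varepsilon$-projection of $g$ determines $\min E$ to within $1/B$. So does any approximation of $d(g)^2$ to within $\varepsilon$. The construction and the decoding take time polynomial in $L$, $\log B$ and the number of terms of $E$.*

**Proof:** Let $\delta$ be a sufficiently high constant power of $1/(BL)$. Write $F=(Z,\Psi)$ with $Z$ scalar, and let $e=(1,0,\dots,0)$. The plan is to pin $F$ at the nodes outside $X$, in such a way that $\Psi/\delta$ is forced close to $\mathcal S$.

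*Step 1: exact solutions.* The Fejér–Riesz theorem states that a positive trigonometric polynomial of degree less than $L$ equals $|Z|^2$ for a polynomial $Z$ of degree less than $L$, with no zeros in the closed disc and with $Z(0)>0$. For $\psi\in\mathcal S$, apply it to $1-\delta^2|\psi|^2$, and put $F_\psi=(Z,\delta\psi)$.

For $p=\sum_jp_jz^j$, let $\mathcal Ap=p_0+2\sum_{j>0}p_jz^j$. Since $\|\mathcal A(|\psi|^{2k})\|_\infty\le2kL\|\psi\|_\infty^{2k}$,
$$Z=\exp\Big(-\sum_{k\ge1}\frac{\delta^{2k}}{2k}\mathcal A(|\psi|^{2k})\Big)=1-\frac{\delta^2}2\mathcal A(|\psi|^2)+O^*(\delta^4).\tag{4}$$
The coefficients of $Z$ are real if those of $\psi$ are. Hence $F_\psi$ defines an element of $\mathcal{SSO}_L$.

We claim that for $y\notin X$, the number $b_y=\frac12\mathcal A(|\psi|^2)(\omega^y)$ is the same for all $\psi\in\mathcal S$. Write
$$\psi=\sum_{x\in X}\psi(\omega^x)c_x,\qquad c_x(z)=\frac{1-z^L}{L(1-\omega^{-x}z)}.$$
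For $x\ne x'$, on the circle,
$$c_x\overline{c_{x'}}=(1-z^L)\rho+(1-z^{-L})\rho,\qquad\rho=\frac z{L^2(1-\omega^{-x}z)(z-\omega^{x'})}.$$
The first summand has only positive powers of $z$, and the second has only negative powers. The first vanishes at $\omega^y$. Thus the cross terms contribute nothing, and $b_y=\frac12\sum_xq_x^2\mathcal A(|c_x|^2)(\omega^y)$. This proves the claim.

Define
$$J(f)=\delta^{-7}\sum_{y\notin X}|F(\omega^y)-(1-\delta^2b_y,0)|^2+\delta^{-2}\sum_yw_y|F(e^{it_y})-(1,\delta a_y)|^2,$$
and call the two parts $J_1$ and $J_2$. By (4), $J=E(\psi)+O^*(\delta)$ at $F_\psi$. Therefore
$$\min_{\mathcal{SSO}_L}J\le\min E+O^*(\delta).\tag{5}$$

*Step 2: a rigidity estimate.* Put $\varepsilon=\delta^9$, and let $f$ be $\varepsilon$-feasible. Then $|F|^2-1$ and its derivative are $O^*(\delta^9)$ on the circle. Fix any $F^0=F_{\psi^0}$ from step 1. Let $\Delta=F-F^0$, with first component $\Delta_1$, and let $\gamma=\max_{y\notin X}|\Delta(\omega^y)|$. Put $\beta=\gamma+\delta^3+\delta^2\|\Delta\|_\infty$.

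Primes denote derivatives with respect to the angle. Differentiating $|F|^2-|F^0|^2$ gives
$$\operatorname{Re}\langle\Delta,F'\rangle+\operatorname{Re}\langle F^0,\Delta'\rangle=O^*(\delta^9).$$
For $y\notin X$ we have $F^0(\omega^y)=e+O^*(\delta^2)$, and hence $\operatorname{Re}\Delta_1'(\omega^y)=O^*(\beta)$.

Now expand $\Delta_1$ in the $c_x$, and use $c_x'(\omega^y)=\frac12(\cot\frac{\pi(y-x)}L-i)$ for $y\ne x$. For $x_0\in X$, subtract the relations at $y=x_0+1$ and $y=x_0-1$:
$$\sum_{x\in X}\Big[\cot\frac{\pi(x_0+1-x)}L-\cot\frac{\pi(x_0-1-x)}L\Big]\operatorname{Re}\Delta_1(\omega^x)=O^*(\beta).$$
The diagonal coefficient is $2\cot(\pi/L)\ge0.6L$. A coefficient at cyclic distance $k$ has modulus at most $\pi L/(2(k-1)^2)$. By the separation of $X$, the off-diagonal moduli sum to less than $0.07L$. Thus $\operatorname{Re}\Delta_1=O^*(\beta)$ at every node. Since $|F-e|^2=2-2\operatorname{Re}Z+O^*(\delta^9)$, and likewise for $F^0$,
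$$|F(\omega^x)-e|^2=\delta^2q_x^2+O^*(\beta)\qquad\text{for all }x.\tag{6}$$

*Step 3: rounding.* Assume in addition that $J(f)\le\min E+1$. Since $J_2=O^*(\delta^{-2})$, the resulting bound on $J_1$ gives $\gamma=O^*(\delta^{5/2})$. Hence $\beta=O^*(\delta^2)$, and (6) gives $\|F-e\|_\infty=O^*(\delta)$.

It follows that $J_2=O^*(1)$. Thus $\gamma=O^*(\delta^{7/2})$ and $\beta=O^*(\delta^3)$.

It also follows that $\operatorname{Re}(Z-1)=O^*(\delta^2)$ on the circle. So the nonconstant coefficients of $Z$ are $O^*(\delta^2)$. Evaluating at a node outside $X$ gives $\|Z-1\|_\infty=O^*(\delta^2)$. Now (6) becomes
$$|\Psi(\omega^x)/\delta|^2=q_x^2+O^*(\delta).$$
Rescale each value $\Psi(\omega^x)/\delta$ to have modulus $q_x$, using a fixed real direction if the value is zero. Interpolation gives $\psi\in\mathcal S$ with $\|\Psi/\delta-\psi\|_\infty=O^*(\delta^{1/2})$. Consequently,
$$J(f)\ge J_2(f)\ge\min E-O^*(\delta^{1/2}).\tag{7}$$

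*Step 4: the target.* Expand the squares in $J$ and use $|F|^2=1+O^*(\delta^9)$. For $\varepsilon$-feasible $f$,
$$J(f)=J_0-2\operatorname{Re}\langle h,f\rangle+O^*(\delta^2),$$
with explicit $J_0$ and $\|h\|=O^*(\delta^{-7})$. If $\mathbb F=\mathbb R$, replace $h$ by its real part. Let $g$ be $\delta^8h$, rounded to within $\delta^9$. Then $\|g\|\le1$, and
$$\|g-f\|^2=\|g\|^2+1+\delta^8(J(f)-J_0)+O^*(\delta^9).$$
By (5) and (7), every $\varepsilon$-projection has $J(f)=\min E+O^*(\delta^{1/2})$. The last display recovers this value from $\|g-f\|^2$. An exact projection is an $\varepsilon$-projection, so the statement about $d(g)^2$ follows as well. $\blacksquare$

The values $\psi(\omega^x)$ range over spheres. The next lemma reduces each sphere to two points.

Put $k=2N-2$, $\theta_x=2\pi x/L$ and $D(t)=\sin(Lt/2)/(L\sin(t/2))$. Let $X_0$ be a set of $n\ge1$ integers in $[L/8,3L/8]$ with mutual distances at least $100kn$, where $L\ge800kn$ is odd. Set
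$$\kappa_x(t)=\begin{cases}D(t-\theta_x),&\mathbb F=\mathbb C,\\ D(t-\theta_x)+D(t+\theta_x),&\mathbb F=\mathbb R.\end{cases}$$
A *spin energy* with parameters $(L,B)$ is a function of $\sigma\in\{\pm1\}^{X_0}$ of the form
$$E(\sigma)=\sum_yw_y\Big(\sum_{x\in X_0}\sigma_xq_x\kappa_x(t_y)-a_y\Big)^2,\tag{8}$$
where all data are real and $|q_x|$, $|a_y|$ and $\sum|w_y|$ are at most $B$.

**Lemma 3.3.** *The conclusion of lemma 3.2 holds for spin energies.*

**Proof:** Let $R$ be a sufficiently high constant power of $BL$. Let $X$ consist of $X_0$ and the helper nodes $x+10i$, for $x\in X_0$ and $1\le i<k$. Prescribe the modulus $|q_x|$ at $x\in X_0$ and $1/R$ at the helpers. If $\mathbb F=\mathbb R$, add the mirror images of all these nodes.

Write
$$\tilde\psi(t)=e^{-i(L-1)t/2}\psi(e^{it})=\sum_{x\in X}\tilde\psi(\theta_x)D(t-\theta_x).$$
Real coefficients correspond to $\tilde\psi(-t)=\overline{\tilde\psi(t)}$. Let $n_0,\dots,n_{k-1}$ be the standard real basis of $\mathbb C^{N-1}$, with $n_0$ real. Apply lemma 3.2 to
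$$E'(\psi)=\sum_yw_y|\tilde\psi(t_y)-a_yn_0|^2+R\sum_{x\in X_0}\sum_{i=1}^{k-1}\big|R^2\tilde\psi(\theta_{x+10i}+R^{-2})-Rn_i\big|^2 .$$
It remains to compare the minima.

By Taylor's formula, the vector in the last term is $Rv+p_{x,i}-Rn_i+O^*(1/R)$. Here $v=R\tilde\psi(\theta_{x+10i})$ is a freely chosen unit vector, and
$$p_{x,i}=\sum_{x'}\tilde\psi(\theta_{x'})D'(\theta_{x+10i}-\theta_{x'})=O^*(1),$$
where $x'$ runs over the nodes of $X$ that are not helpers. Moreover,
$$\min_{|v|=1}|Rv+p_{x,i}-Rn_i|=\big||Rn_i-p_{x,i}|-R\big|=|n_i\cdot p_{x,i}|+O^*(1/R).$$
Taking $\tilde\psi(\theta_x)=\sigma_xq_xn_0$ and optimal helpers gives $\min E'\le\min E+O^*(1/R)$.

Conversely, the first sum in $E'$ is always $O^*(1)$. A minimizer therefore has $n_i\cdot p_{x,i}=O^*(R^{-1/2})$. We have $|D'(\theta_j)|=1/(2|\sin(\pi j/L)|)$ for $j\not\equiv0$. So the term $x'=x$ in $p_{x,i}$ has a coefficient of modulus at least $L/(20\pi k)$, while the moduli of the other coefficients sum to at most $L/(180k)$. In the real case, mirror nodes have the same value of $|n_i\cdot\tilde\psi|$.

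By diagonal dominance, $n_i\cdot\tilde\psi(\theta_x)=O^*(R^{-1/2})$ for all $i\ge1$ and $x\in X_0$. Thus $\tilde\psi(\theta_x)=\pm q_xn_0+O^*(R^{-1/2})$, and $\min E'\ge\min E-O^*(R^{-1/2})$. $\blacksquare$

**Proof of theorem 3.1:** Given positive integers $m_1,\dots,m_n$, it is NP-complete to decide whether $\sum\pm m_j=0$ for some choice of signs [10]. Index these integers by a set $X_0$ as above, with $L=O(n^2)$. Since $|\kappa_x(\pi)|\ge1/L$, we may take $q_x=m_x/\kappa_x(\pi)$. A single term in (8), at $t=\pi$, gives $E=(\sum\sigma_xm_x)^2$. Its minimum is either $0$ or at least $1$. Lemma 3.3 applies with $B\ge4$ and $\log B$ polynomial in the input length. $\blacksquare$

## 4 A Hard Example at Polynomial Accuracy

**Theorem 4.1.** *Fix $N\ge2$ and either field, and assume ETH. For a sufficiently large constant $c$, no deterministic algorithm computes $L^{-c}$-projections in time*
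$$\exp\big(o(\log^3L/(\log\log L)^4)\big),$$
*even for inputs with $O(\log L)$-bit entries. The same holds for computing $d(g)^2$ to within $L^{-c}$.*

The proof passes through a more flexible model. An *interval system of size $B$* consists of the following data, computable in time polynomial in $B$.

- There are at most $B$ closed intervals $I_u\subset[0,B]$. Their endpoints are distinct points of $\mathbb Z+\frac12$, and any two intervals are disjoint or nested.
- Each interval has a level $\ell(u)\in\{1,\dots,S\}$, where $10^S\le B$. If $I_u\subsetneq I_{u'}$, then $\ell(u)<\ell(u')$.
- Each interval has a *field* $R_u(y)$, which is a real linear combination of the functions $1/(y-x)$ with $x\in I_u\cap(\mathbb Z+\frac12)$. The moduli of all these coefficients, over all $u$, sum to at most $B$.
- For each integer $y\in[0,B]$, put $U(y)=\{u:y\in I_u\}$. For each $\tau\in\{\pm1\}^{U(y)}$ there is a $B$-Lipschitz function $e_y(\tau,\cdot)$ with $|e_y(\tau,0)|\le B$.

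Each interval carries one spin $\sigma_u=\pm1$, and the energy is
$$E(\sigma)=\sum_ye_y\Big(\sigma|_{U(y)},\ \sum_u\sigma_uR_u(y)\Big).$$
So a point sees the spins of the intervals containing it, and sees the others only through the total field.

**Lemma 4.2.** *From an interval system of size $B$ one can construct, in time $B^{O(1)}$, a spin energy with parameters $(L,L)$, where $B\le L\le B^{O(1)}$. After subtraction of a known constant, its minimum is within $1/10$ of that of the interval system.*

This is proved in appendices A and B.

**Lemma 4.3.** *There is a constant $c_0>0$ such that the following holds for all large powers of two $r$. From a 3SAT formula with at most $c_0r^3/\log r$ variables and no repeated clauses, one can construct in time $r^{O(r)}$ an interval system of size $r^{O(r)}$. Its minimum energy is at most $1/10$ if the formula is satisfiable, and at least $9/10$ otherwise.*

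The construction uses about $r/\log r$ length scales. Each scale copies $r$ numbers of $r$ bits from one cell to the next. The main task is to stop the scales from interfering with each other.

**Proof of lemma 4.3:** Let $C_1\ge432$ and $C_2\ge4$ be integers, to be chosen in this order. Put
$$M=C_1r,\qquad K=r^{C_2},\qquad S=3\lfloor r/(C_2\log_2r)\rfloor .$$
Then $K^S\le2^{3r}$. Until step 5, constants in $O(\cdot)$ are independent of $C_1$ and $C_2$, and $r$ is large in terms of both.

One elementary bound is used repeatedly. If $y,y_1,\dots,y_m$ are distinct points of $(8r)^{-1}\mathbb Z$, then
$$\prod_{i=1}^m|y-y_i|\ge\frac{m!}{(16r)^m}\ge e^{-16r}.\tag{9}$$

*Step 1: geometry.* At level $\ell\in\{1,\dots,S\}$, use the coordinate $z=y/K^\ell$. The *cells* of this level are $[j,j+1]$, for $0\le j<2K^{S-\ell}$. Put
$$z_i=\frac i{8r},\qquad w_i=(-1)^i\binom{4r-1}{i-1},\qquad i=1,\dots,4r.$$
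These are finite difference weights, so
$$\sum_iw_i\,p(z_i)=0\qquad\text{if }\deg p\le4r-2.\tag{10}$$
Every cell but the last contains an *array* of points $j+z_i$, with weights $w_i$. Let $Y_\ell$ be the set of array points of level $\ell$, and write $w(z)$ for their weights. In the original coordinate these points are integers.

Cell $j$ holds $r^2$ spins $u=(\ell,j,a,d)$, with $0\le a,d<r$. Take the interval of length $1/(8r^2)$ with left endpoint $j+\frac58+\frac{ar+d}{4r^2}$. Let $I_u$ be this interval, translated by $\frac12$ in the original coordinate. Choose $M$ poles $x_1,\dots,x_M$, spaced $r^{-4}$ apart and starting at the midpoint of $I_u$. They lie in its middle quarter.

In the original coordinate, every endpoint is at distance $\frac12$ from a cell boundary of each lower level. So the endpoints are distinct, and the intervals are disjoint or nested as required. Each interval contains an integer and a whole cell of every lower level. It contains no array point of its own level. There are $2^{O(r)}$ spins and array points in total.

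*Step 2: ideal fields.* Let $p_0,\dots,p_{r-1}$ be the Lagrange basis for the nodes $z_2,z_4,\dots,z_{2r}$, and set
$$v_{a,d}(z)=2^{24r+d}\,p_a(z)\prod_{i\text{ odd}}(z-z_i).$$
This polynomial has degree $3r-1$, and by (9) it is bounded by $2^{O(r)}$ on $[0,1]$. For $u=(\ell,j,a,d)$, define $f_u$ on $Y_\ell$ by
$$f_u(j+z_i)=v_{a,d}(z_i),\qquad f_u(j-1+z_i)=-v_{a,d}(z_i),$$
and $f_u=0$ elsewhere. Call those of these two arrays that exist the *own arrays* of $u$. The ideal energy is
$$E^*(\sigma)=\sum_\ell\sum_{z\in Y_\ell}w(z)\Big(\sum_{\ell(u)=\ell}\sigma_uf_u(z)\Big)^2 .$$

The fields vanish at odd $i$, and $w_i\ge1$ at even $i$. At the point $j+z_{2a+2}$, the inner sum equals
$$\sum_d2^d(\sigma_{\ell,j,a,d}-\sigma_{\ell,j+1,a,d})$$
times a factor of modulus at least $2^{24r}e^{-16r}>1$. The displayed sum vanishes only if all of its terms do. Hence $E^*=0$ if every $\sigma_{\ell,j,a,d}$ is independent of $j$, and $E^*\ge1$ otherwise.

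*Step 3: actual fields.* Fix $u=(\ell,j,a,d)$. Let $z^*$ be a multiple of $K/(8r)$ nearest to $j$. Then translate the coordinate so that $j=0$. Let $Y'=Y_\ell\cap[-9,9]$, which has at most $72r$ points. For $y$ in an own array of $u$, put
$$G_y(z)=\frac{z-z^*}{y-z^*}\prod_{y'\in Y'\setminus\{y\}}\frac{z-y'}{y-y'}\prod_{i=1}^M\frac{y-x_i}{z-x_i}.$$
This function equals $1$ at $y$, and vanishes at $z^*$ and on the rest of $Y'$. It is a combination of the $1/(z-x_i)$ with coefficients bounded by $r^{O(M)}$.

For complex $|z|\ge9$, each factor in the last product has modulus at most $9/(4|z|)\le|z|^{-1/2}$. With (9), this gives
$$|G_y(z)|\le2^{O(r)}|z|^{72r-M/2}\le2^{O(r)}|z|^{-M/3}\qquad(|z|\ge9).\tag{11}$$
Also $|G_y(z)|\le r^{O(M)}$ whenever $z$ is at distance at least $r^{-3}$ from the poles. Summing (11) gives
$$\sum_{z\in Y_\ell\setminus Y'}|w(z)|\,|z|^r\,|G_y(z)|\le2^{O(r)-M}.\tag{12}$$

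For $0\le k<r$, define the moments
$$\mu_k(R)=\sum_{z\in Y_\ell}w(z)z^kR(z).$$
By (12), $\mu_k(G_y)$ is within $2^{O(r)-M}$ of $w(y)y^k$. By (10), the moments of $\sum_yf_u(y)G_y$ are therefore at most $2^{O(r)-M}$ in modulus.

These moments must be made exactly zero. Choose $r$ points $y$ in one own array. The matrix $(w(y)y^k)$ has an inverse of norm $2^{O(r)}$, by Lagrange interpolation and (9). For large $C_1$, the same holds for the matrix $(\mu_k(G_y))$. We may thus cancel the moments by adding a combination of these $G_y$ with coefficients at most $2^{O(r)-M}$.

Call the result $R_u$. It satisfies the size bounds stated for $G_y$, and
$$R_u(z^*)=0,\qquad\mu_k(R_u)=0\ \ (0\le k<r),\qquad|R_u-f_u|\le2^{O(r)-M}\ \text{on }Y_\ell.\tag{13}$$

Choose a $C^r$ cutoff $0\le\chi_u\le1$ that equals $1$ on the middle half of $I_u$ and vanishes outside $I_u$. Convolving an indicator with $r+1$ box kernels of width $r^{-4}$ gives one whose derivatives of order at most $r$ are bounded by $r^{O(r)}$. Put $\tilde R_u=(1-\chi_u)R_u$. By Cauchy's estimates, in the coordinate of the level of $u$,
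$$\|\tilde R_u^{(k)}\|_\infty\le r^{O(M)}\qquad(0\le k\le r).\tag{14}$$

*Step 4: separation of the levels.* Regard all fields as functions on the same line, and define
$$\Phi=\sum_u\sigma_u\tilde R_u,\qquad E_0(\sigma)=\sum_\ell\sum_{z\in Y_\ell}w(z)\Phi(z)^2.$$
At an integer $y$,
$$\Phi(y)=\sum_u\sigma_uR_u(y)-\sum_{u\in U(y)}\sigma_u\chi_u(y)R_u(y).$$
So $E_0$ has the form allowed in an interval system, once its quadratic costs are made constant outside a bounded range containing all possible fields.

Fix $\ell$ and use its coordinate. Split $\Phi=\Phi_<+\Phi_=+\Phi_>$ according to whether the level of $u$ is below, equal to, or above $\ell$. All three parts are bounded by $r^{O(M)}$. Let $\eta$ stand for any bound of the form $r^{O(M)}K^{-r}$. There are four kinds of terms in $\sum_{Y_\ell}w\Phi^2$.

1. *Terms containing $\Phi_<$.* In the untranslated coordinate of a lower-level spin $u$, each point of $Y_\ell$ is a multiple of $K/(8r)$. It is either $z^*$ or at distance at least $K/(16r)$ from the left end of the cell of $u$. By (11) and (13), $|\Phi_<|\le\eta$ on $Y_\ell$. These terms contribute at most $\eta$.

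2. *The term $\Phi_>^2$.* By (14), $|\Phi_>^{(k)}|\le r^{O(M)}K^{-k}$ for $k\le r$. So the $r$-th derivative of $\Phi_>^2$ is at most $\eta$. On each array, (10) removes the Taylor polynomial of degree $r-1$. The contribution is at most $\eta$.

3. *The term $2\Phi_=\Phi_>$.* For each $u$ of level $\ell$, we have $\tilde R_u=R_u$ on $Y_\ell$. Expand $\Phi_>$ about the left end $j$ of the cell of $u$. The moment conditions in (13) remove the Taylor polynomial of degree $r-1$. The remainder contributes at most $\eta\sum_{Y_\ell}|w(z)||z-j|^r|R_u(z)|$. By (12), the total is again at most $\eta$.

4. *The term $\Phi_=^2$.* By (13), its sum is within $2^{O(r)-M}$ of the level $\ell$ part of $E^*$.

Therefore, for every $\sigma$,
$$|E_0-E^*|\le2^{O(r)-C_1r}+r^{O(C_1r)-C_2r}.$$
Choose $C_1$, and then $C_2$, so that this is at most $1/10$.

*Step 5: the clauses.* Call a triple $(\ell,a,d)$ a *lane*. Give each variable three lanes, one in each third of the levels, with distinct lanes for distinct variables. There is room for $r^2S/3\ge c_0r^3/\log r$ variables.

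For a clause, take the lane of its $i$-th variable in the $i$-th third, for $i=1,2,3$. By step 1, there are three nested intervals in these lanes and an integer $y$ in all three. At $y$, add the cost $1$ when the three spins falsify the clause.

A satisfying assignment now gives energy at most $1/10$. Conversely, a configuration of energy less than $9/10$ has $E^*=0$ and pays no added cost, so its spins are constant along lanes. To make the three lanes of each variable agree, choose in the same way a point in three of their intervals, and add the cost $1$ there unless the three spins are equal. This does not affect a satisfying assignment. With these costs included, a configuration of energy less than $9/10$ yields a satisfying assignment.

All sizes, and the time needed to construct the system in rational arithmetic, are $r^{O(r)}$. $\blacksquare$

**Proof of theorem 4.1:** Given a formula with $n$ variables, let $r$ be the least sufficiently large power of two with $c_0r^3/\log r\ge n$. Apply lemmas 4.3, 4.2 and 3.3. They produce $g$ with $\log L=O(r\log r)$ and $O(\log L)$-bit entries. The errors of the last two reductions add up to at most $1/5$. So an $L^{-c}$-projection of $g$ decides satisfiability, as does $d(g)^2$ to within $L^{-c}$.

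The reduction takes time $r^{O(r)}=2^{o(n)}$, and
$$\frac{\log^3L}{(\log\log L)^4}=O\Big(\frac{r^3}{\log r}\Big)=O(n).$$
An algorithm with the stated running time would therefore decide 3SAT in time $2^{o(n)}$. $\blacksquare$

## 5 Conclusion

In one dimension and at any fixed depth $N\ge2$, prescribing the support changes the cost of the projection in [1] from nearly linear to $\exp((\log L)^{3+o(1)})$. This holds at accuracy $L^{-c}$ for large constants $c$, and the lower bound assumes ETH.

Two questions remain. The exponents in theorems 2.1 and 4.1 differ by a factor $(\log\log L)^4$. Also, algorithm 1 satisfies the constraints only to within $\varepsilon$. The lower bound covers both this problem and the approximation of $d(g)$ itself, but no quasi-polynomial algorithm for the latter is proved here.

## Appendix A: From Intervals to Point Charges

A *charge system of size $B$* has at most $B$ spins $\sigma_i$, with positions $x_i$ and real charges $|q_i|\le B$. It also has at most $B$ distinct *detectors* $y$, each with a $B$-Lipschitz cost $c_y$ satisfying $|c_y(0)|\le B$. Positions and detectors lie in $[0,B]$ and have a common denominator at most $B$. Spins may share a position, but no detector is at the position of a spin. The energy is
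$$\sum_yc_y(\varphi(y)),\qquad\varphi(y)=\sum_i\frac{\sigma_iq_i}{y-x_i}.$$
In the appendices, $O^*$ hides factors polynomial in $B$. Each large parameter, and the reciprocal of each small one, is bounded by a polynomial in $B$ and the parameters chosen before it.

**Lemma A.1.** *An interval system of size $B$ can be converted, in time $B^{O(1)}$, to a charge system of size $B^{O(1)}$ whose minimum differs by at most $1/20$.*

**Proof:** Each interval is replaced by a chain of large alternating charges. Continuity of the field between neighbouring charges will force the spins of a chain to agree.

*The chains.* Let $1/h$ be a large odd integer, and put $x_j=\frac12+jh$ and $C_j=[x_j,x_{j+1}]$. Define
$$W_u(y)=\sum_{j:\,C_j\subset I_u}(-1)^j\Big(\frac1{y-x_j}-\frac1{y-x_{j+1}}\Big),\qquad Q_u=10^{\ell(u)}B.$$
For each $x_j\in I_u$, create a spin $\sigma_{u,j}$ at $x_j$. Its charge is the residue of $R_u+Q_uW_u$ there. Call a configuration *consistent* if $\sigma_{u,j}=\sigma_u$ is independent of $j$. In that case $\varphi=\sum_u\sigma_u(R_u+Q_uW_u)$.

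Normalize fields on $C_j$ by
$$\nu_j\varphi(t)=(-1)^jh\,t(1-t)\,\varphi(x_j+th),\qquad0\le t\le1,$$
extended continuously to the endpoints. The normalized field of a unit charge at any grid point is bounded by $1$ and is $2$-Lipschitz.

In $\nu_jW_u$, the term with index $j$, if present, equals $1$. On each side of index $j$ the terms alternate in sign and decrease in modulus. The terms with indices $j+1$ and $j-1$ are $t/(2-t)$ and $(1-t)/(1+t)$. Hence
$$1\le\nu_jW_u\le2\quad\text{if }C_j\subset I_u,\qquad|\nu_jW_u|\le1\quad\text{otherwise}.\tag{15}$$
The same alternation gives
$$|W_u(y)|\le h/\operatorname{dist}(y,I_u)^2\qquad(y\notin I_u).\tag{16}$$

*The tracks.* Suppose $U_j=\{u:C_j\subset I_u\}$ is nonempty, and let $Q=\min_{u\in U_j}Q_u\ge10B$. For $\tau\in\{\pm1\}^{U_j}$, define the *track*
$$T_\tau=\sum_{u\in U_j}\tau_uQ_u\,\nu_jW_u.$$
The members of $U_j$ have distinct levels. Consider the highest level at which two sign patterns differ. By (15), their tracks are at least $2(1-\frac29)Q>\frac32Q$ apart at every $t$.

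At most one interval $I_u$ with $u\notin U_j$ comes within $1/3$ of $C_j$, because distinct endpoints are at least $1$ apart. For the same reason, it must be contained in every interval of $U_j$. So it has $Q_u\le Q/10$.

Now take a consistent configuration. The contribution of this nearby chain to $\nu_j\varphi$ is at most $Q/10$. The fields $R_u$ together contribute at most $B\le Q/10$. By (16), the remaining chains outside $U_j$ contribute $O^*(h^2)$. Thus $\nu_j\varphi$ stays within $Q/4$ of a track.

For an arbitrary configuration, $\nu_j\varphi(0)$ depends only on the charges at $x_j$. By the same bounds, it is within $Q/4$ of $T_\tau(0)$ for $\tau=(\sigma_{u,j})_{u\in U_j}$. Likewise, $\nu_j\varphi(1)$ is within $Q/4$ of $T_\tau(1)$ for $\tau=(\sigma_{u,j+1})_{u\in U_j}$.

*The tests.* Choose an even integer $m$ so large that, for every configuration and track, $\nu_j\varphi-T_\tau$ varies by less than $Q/2$ over a step $1/m$. At $t=1/m,\dots,(m-1)/m$, place a detector with cost
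$$\Lambda\max\Big(0,\ \min_\tau|\nu_j\varphi(t)-T_\tau(t)|-Q/4\Big).$$
Consistent configurations pay nothing.

Suppose that at every test point the normalized field is within $Q/2$ of a track. By the separation of the tracks, this track is the same at all the points $0,1/m,\dots,1$. So $\sigma_{u,j}=\sigma_{u,j+1}$ for all $u\in U_j$. It follows that every inconsistent configuration pays at least $\Lambda$.

*The original costs.* An integer $y$ is the midpoint of some $C_j$, and $U_j=U(y)$. The numbers
$$s_\tau=\sum_{u\in U(y)}\tau_uQ_uW_u(y)$$
are more than $7B$ apart, by the separation of the tracks. Define $c_y(s_\tau+s)=e_y(\tau,s)$ for $|s|\le3B$. Interpolate linearly between these ranges, and extend by constants beyond them. If $y$ is also a test point, add the two costs.

For a consistent configuration, (16) gives
$$\varphi(y)=s_{\sigma|_{U(y)}}+\sum_u\sigma_uR_u(y)+O^*(h),$$
and the middle term has modulus at most $2B$. So the new energy is within $O^*(h)$ of the old one. Choose $h$ to make this error at most $1/20$. Finally, choose $\Lambda>2\sum_y\sup|c_y|$, where the sum is over the costs just defined. Then every minimizer is consistent. $\blacksquare$

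## Appendix B: From Point Charges to Spin Energies

**Proof of lemma 4.2:** By lemma A.1, it suffices to convert a charge system of size $B$ with error at most $1/20$. Its field satisfies $|\varphi(y)|\le A:=B^3$ at every detector. After adding known constants, assume $c_y\ge0$ on $[-A,A]$.

*Quadratic costs.* Let $\Lambda$ be a large integer, and let $a_1,\dots,a_m$ be a grid of spacing at most $1/\Lambda$ covering $[-A,A]$. For each detector, introduce variables $\tau_{y,1},\dots,\tau_{y,m}\in\{0,1\}$. Replace its cost by
$$\Lambda\Big(\varphi(y)+4A-\sum_s\tau_{y,s}(4A+a_s)\Big)^2+\sum_s\tau_{y,s}\,c_y(a_s).$$
Unless exactly one $\tau_{y,s}$ equals $1$, this is at least $\Lambda A^2$. If exactly one does, it equals $\Lambda(\varphi(y)-a_s)^2+c_y(a_s)$. By the Lipschitz bound, its minimum over $\tau$ is $c_y(\varphi(y))+O(B^2/\Lambda)$.

*Distinct positions.* Write $\tau_{y,s}=(1+\sigma_{y,s})/2$. Inside the square, the coefficient of $\sigma_{y,s}$ is $\rho_s=-(4A+a_s)/2$. Let $1/\eta$ be a large multiple of the common denominator.

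Place the spin $\sigma_{y,s}$ at $y-s\eta$, with charge $\rho_ss\eta$. Its field is exactly $\rho_s\sigma_{y,s}$ at $y$, and is $O^*(\eta)$ at every other detector. Also move the $i$-th original spin to $x_i+i\eta$.

All positions are now distinct multiples of $\eta$, and none is a detector. Up to a known constant and an error $O^*(\eta)$, the energy is
$$\Lambda\sum_y(\varphi(y)-a)^2+\sum_ib_i\sigma_i ,$$
with known $a$ and $b_i$. Here $\varphi$ is the field of all the spins, and $b_i\ne0$ only for spins whose charge has modulus at least $\eta$.

*Passing to the circle.* Let $n$ be the number of spins. Take a large even integer $H\ge100kn$, then a much larger odd integer $L$, and put $j_0=\lfloor L/4\rfloor$. Give a spin with position $x$ and charge $q$ the node $j_0+Hx/\eta$ and the coefficient $\pi Hq/\eta$. These nodes satisfy the conditions preceding (8). Give a detector $y$ the angle
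$$t_y=\frac{2\pi}L\Big(j_0+\frac{Hy}\eta+\frac12\Big).$$

Let $\theta$ be the angle of the spin's node. The integer $j=H(y-x)/\eta$ is even, so
$$\frac{\pi Hq}\eta\,D(t_y-\theta)=\frac{\pi Hq}{\eta L\sin(\pi(j+\frac12)/L)}=\frac q{y-x+\eta/(2H)}+O^*(1/L).$$
In the real case, the mirror term contributes $O^*(1/L)$, since $(t_y+\theta)/2$ is close to $\pi/2$. Thus the inner sum in (8) reproduces $\varphi(y)$ to any required inverse polynomial accuracy.

Finally, take a term of (8) at the node of spin $i$, with target $1$ and weight $w$. If that spin has coefficient $q'$, the term equals $w(q'^2+1)-2wq'\sigma_i$. Such terms supply $\sum b_i\sigma_i$, with polynomially bounded weights.

Choosing $\Lambda$, $\eta$, $H$ and $L$ in this order makes the total error at most $1/20$. The coefficients, weights and targets do not depend on $L$, so we may also take $L$ larger than their bounds and than $B$. $\blacksquare$
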